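# Admissibility, Recurrence and a Critical Boundary Exponent for Estimators of Two Poisson Means Near the MLE

Claude

*Autonomous unpublished manuscript*

**Summary.** Johnstone (1986) proved that a generalized Bayes estimator of several Poisson means is admissible for normalized quadratic loss if an associated birth and death chain is recurrent. One of his side conditions keeps the positive estimates away from zero. We find how far it can be relaxed for two means and estimators within a bounded distance of the maximum likelihood estimator. Suppose the estimate of each mean can approach zero only when its own count is at most $K$. Then recurrence still implies admissibility if the decay is no faster than $|x|^{-1/(K+1)}$, and the implication fails for every larger exponent. We also construct two priors whose marginal densities have ratio tending to one, whose estimators are within a bounded distance of the MLE, and of which exactly one gives an admissible estimator. The other estimator cannot be improved by solving the usual difference inequality.

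## § 1. Introduction

Let $X_1,X_2$ be independent Poisson variables with means $\lambda_1,\lambda_2>0$ and joint density $p_\lambda(x)$. The means are to be estimated with loss $\sum_i(d_i-\lambda_i)^2/\lambda_i$. By a *prior* we mean a measure $P$ on $[0,\infty)^2$ whose marginal density $\pi(x)=\int p_\lambda(x)P(d\lambda)$ is finite and positive on $\mathbb Z_+^2$. Its generalized Bayes estimator is
$$d_{P,i}(x)=x_i\,\pi(x)/\pi(x-e_i)\quad (x_i\ge1),\qquad d_{P,i}(x)=0\quad(x_i=0).$$
Give the edge from $x-e_i$ to $x$ the conductance $a_{i,x}=d_{P,i}(x)\pi(x)$. These conductances define a reversible Markov chain with energy
$$\|u\|^2=\sum_i\sum_{x:x_i\ge1}a_{i,x}\,(D_iu(x))^2,\qquad D_iu(x)=u(x)-u(x-e_i).$$
The chain is recurrent if and only if there are finitely supported $u$ with $u(0)=1$ and arbitrarily small energy.

For a normal mean, Brown (1971) showed that a generalized Bayes estimator within a bounded distance of the MLE is admissible exactly when its diffusion is recurrent. In that class admissibility therefore depends on the marginal density only up to bounded factors; see Roshka (2026) for a recent use of this fact. We study the corresponding Poisson class,
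$$\sup_{x,i}|d_{P,i}(x)-x_i|=M<\infty. \tag{1.1}$$
All such estimators have bounded risk.

The Poisson theory is due to Johnstone (1984; 1986, referred to as *J*). By Theorems 1.2 and 1.4 of *J*, admissibility implies recurrence when $P$ has full support. Theorem 1.3 of *J* gives the converse under its Assumption A. That assumption asks that $d_P$ be Lipschitz, that (a) it be close to a suitable product rule, and that
$$\text{(b)}\qquad d_{P,i}(x)\ge c>0\quad\text{whenever }x_i=1.$$
Under (1.1) the first two requirements hold automatically, and only (b) remains.

Condition (b) has no normal analogue, and it is automatic for a single Poisson mean. The recurrent but inadmissible estimators of Brown (1979) and Johnstone (1984, § 7) do not bear on it, since they are one-dimensional and at unbounded distance from the MLE. The admissibility theorem of Stoltenberg and Hjort (2019) concerns simplex symmetric rules, which reduce to one dimension. We know of no published result that decides whether (b) is needed.

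**Outline of Results.** Write $|x|=x_1+x_2$. For an integer $K\ge1$ and $\gamma\ge0$, let $\mathscr C(K,\gamma)$ consist of the estimators $d_P$ which satisfy (1.1) and, for some $c>0$,
$$d_{P,i}(x)\ge c\quad(x_i>K),\qquad d_{P,i}(x)\ge c\,|x|^{-\gamma}\quad(1\le x_i\le K). \tag{1.2}$$
The first inequality follows from (1.1) when $K+1>M$. Since $d_{P,i}$ is nondecreasing in $x_i$, condition (b) is the case $\gamma=0$.

**1.1. Theorem.** *Let $K\ge1$.*

(i) *If $\gamma\le1/(K+1)$, every estimator in $\mathscr C(K,\gamma)$ with a recurrent chain is admissible.*

(ii) *If $\gamma>1/(K+1)$, then $\mathscr C(K,\gamma)$ contains an inadmissible estimator whose chain is recurrent and whose prior has full support.*

Thus, under (1.1), condition (b) can always be relaxed to some power, but no single power serves for all $M$. To see where the exponent comes from, suppose $d_{P,1}(j,y)\approx\ell$ for $1\le j\le K$ and $N\le y\le2N$. The edges between $j=K-1$ and $j=K$ over this range have total conductance about $N\ell^{K+1}\pi(0,N)$. The effective conductance along the axis over the same range is about $\pi(0,N)$. The axis can become electrically detached from the interior when $N\ell^{K+1}$ is small.

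One might hope to restore the characterization by choosing a better chain. The next result is an obstruction.

**1.2. Theorem.** *For every $\gamma>0$ there are an integer $K'$ and priors $P\le P'$ of full support, with $d_P,d_{P'}\in\mathscr C(K',\gamma)$ and both chains recurrent, such that*
$$\pi'(x)/\pi(x)\to1\qquad\text{as }|x|\to\infty,$$
*and yet $d_{P'}$ is admissible while $d_P$ is inadmissible.*

The ratios of the conductances also tend to one. So even within the class (1.1), no condition that is unaffected by multiplying the marginal density or the conductances by factors tending to one can be necessary and sufficient for admissibility. Note also that the admissible estimator comes from the larger prior.

Inadmissibility in this problem is usually proved by solving a difference inequality (Hwang, 1982; Ghosh et al., 1983; compare Brown, 1988). If $d_i$ vanishes on $\{x_i=0\}$, an unbiased estimate of the risk of $d$ is
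$$\hat{\mathcal R}_d(x)=\sum_i\Big\{\frac{d_i(x+e_i)^2}{x_i+1}-2d_i(x)+x_i\Big\}.$$

**1.3. Proposition.** *Let $d_P$ be the inadmissible estimator constructed for Theorem 1.2. If each $d_i$ vanishes on $\{x_i=0\}$ and $\hat{\mathcal R}_d(x)\le\hat{\mathcal R}_{d_P}(x)$ for all $x$, then $d=d_P$.*

The passage from Bayes regret to energy in *J* linearizes the regret, and it forgets that the test function must come from a measure. Theorem 1.1(ii) exploits the first loss of information, and Theorem 1.2 the second.

Section 2 collects the tools and Sect. 3 proves Theorem 1.1(i). The priors are built in Sect. 4, where Proposition 1.3 is also proved. Section 5 gives the two inadmissibility proofs, and Sect. 6 completes Theorem 1.2.

## § 2. Bayes Regret and Posterior Tails

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for bounds in both directions. Constants may depend on the prior under study. They never depend on sites, test functions, approximating priors $Q$, or the stage index $k$ used below.

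For a finite measure $Q$ with marginal density $\pi^Q=w\pi$, put
$$
\begin{aligned}
\Delta(Q)&=\sum_{i,x}\frac{\pi^Q(x)}{x_i+1}\,[d_{Q,i}(x+e_i)-d_{P,i}(x+e_i)]^2\\
&=\sum_i\sum_{x:x_i\ge1}a_{i,x}\frac{(D_iw(x))^2}{w(x-e_i)}\ \ge\ \|\sqrt w\|^2 ,
\end{aligned}\tag{2.1}
$$
with $0/0=0$. This is the Bayes regret of $d_P$ among rules with $d_i=0$ on $\{x_i=0\}$; see (2.2), (2.3) and Remark 2.1 of *J*.

**2.1. Lemma.** *Assume* (1.1).

(i) *If $d_P$ is admissible, there are finitely supported measures $Q_n$ on $(0,\infty)^2$, each with mass at least one at $(1,1)$, such that $\Delta(Q_n)\to0$.*

(ii) *If finite measures $Q_n$ on $[0,\infty)^2$ satisfy $\Delta(Q_n)\to0$ and $\liminf\pi^{Q_n}(x)>0$ for every $x$, then $d_P$ is admissible.*

*Proof.* Part (i) is the theorem of Stein (1955) and LeCam (1955), in the form (2.1) of *J*. Part (ii) is Blyth's argument, which we repeat because $Q_n$ may charge the axes.

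A rule $d$ at least as good as $d_P$ has bounded risk, so $d_i=0$ on $\{x_i=0\}$. Its risk is then
$$\sum_i\Big\{\lambda_ie^{-\lambda_i}+\sum_xp_\lambda(x)\frac{(d_i(x+e_i)-\lambda_i)^2}{x_i+1}\Big\}.$$
This expression is lower semicontinuous on $[0,\infty)^2$, and continuous for $d_P$. Hence the risk inequality extends to the axes. Integrate it against $Q_n$ and use the triangle inequality to get
$$\sum_{i,x}\frac{\pi^{Q_n}(x)}{x_i+1}[d_i(x+e_i)-d_{P,i}(x+e_i)]^2\le4\Delta(Q_n).$$
So $d=d_P$. □

Note that $d_{P,i}(x+e_i)=E(\lambda_i\mid x)$. As in Brown (1971), *J* and Eaton (1992), upper bounds for $\Delta$ will come from applying the Cauchy–Schwarz inequality to posterior covariances. If $(Y',F')$ is an independent copy of $(Y,F)$, then $2\operatorname{Cov}(Y,F^2)=E(Y-Y')(F-F')(F+F')$. Therefore
$$\operatorname{Cov}(Y,F^2)^2\le EF^2\cdot E[(Y-Y')^2(F-F')^2].\tag{2.2}$$

**2.2. Lemma.** *Assume* (1.1), *and let $Z=\sum_i|\lambda_i-x_i|/\sqrt{x_i+1}$. For some $c>0$, $\Pr(Z>z\mid x)\lesssim e^{-cz}$ uniformly in $x$ and $z\ge0$.*

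*Proof.* Let $\xi=\sqrt{x_i}$ and $r\ge4$. Suppose first that $\sqrt{\lambda_i}\ge\xi+r$. Obtain $x'$ from $x$ by changing $x_i$ to $\lfloor(\xi+r/2)^2\rfloor$. Then $p_\lambda(x)/p_\lambda(x')$ is a product of at least $r(\xi+r)/8$ factors $l/\lambda_i$, each at most $e^{-r/(\xi+r)}$. By (1.1), $\pi(x')\lesssim r^{2M}\pi(x)$. Hence
$$\Pr(\sqrt{\lambda_i}\ge\xi+r\mid x)\lesssim r^{2M}e^{-r^2/8}.$$

If $\sqrt{\lambda_i}\le\xi-r$, take instead $x_i'=\lceil(\xi-r/2)^2\rceil\ge x_i/4$. There are now at least $\xi r/2$ factors $\lambda_i/l$, each at most $e^{-r/\xi}$. For $x_i\ge8M$, (1.1) gives $\pi(x')\lesssim\pi(x)$, so this tail is $\lesssim e^{-r^2/2}$. For $x_i<8M$ the same bound is trivial, because $r\le\xi$.

Finally, $|\sqrt{\lambda_i}-\xi|\le r$ implies $|\lambda_i-x_i|/\sqrt{x_i+1}\le2r+r^2$. □

## § 3. Admissibility up to the Critical Exponent

*Proof of Theorem* 1.1(i). We may take $\gamma=1/(K+1)$. Given a finitely supported $u$ with $0\le u\le1$, we construct a finite $Q=F^2P$ with $\Delta(Q)\lesssim\|u\|^2$. Where *J* smooths $u$ over distances $\sqrt{x_i}$, we average over dyadic blocks, so that the weak edges near an axis act in parallel.

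1°. *Block averages.* By (1.1) and (1.2), $\pi(x)\lesssim\pi(x-e_i)$ whenever $x_i\ge1$, and
$$\pi(x)/\pi(x-e_i)=\exp O(1/x_i),\qquad a_{i,x}\asymp x_i\pi(x)\qquad(x_i>K).\tag{3.1}$$
Let $I_0=\{K\}$ and $I_m=[K+2^{m-1},K+2^m)\cap\mathbb Z$ for $m\ge1$. For $n\in\mathbb Z_+^2$, let $\pi_n$ be a value of $\pi$ on $I_{n_1}\times I_{n_2}$. Let $\pi_m^0$ be a value of $\pi$ on $\{0\}\times I_m$. By (3.1), $\pi$ is comparable to these numbers on the block in question and on adjacent blocks of the same kind.

Let $f(n)$ be the average of $u$ over $I_{n_1}\times I_{n_2}$. Put $\nabla_if(n)=f(n+e_i)-f(n)$, $c_1(n)=2^{n_2}\pi_n$ and $c_2(n)=2^{n_1}\pi_n$. By Cauchy–Schwarz,
$$(\nabla_1f(n))^2\lesssim2^{n_1-n_2}\sum(D_1u)^2,$$
where the sum is over the edges in direction 1 within the union of the two blocks. These edges have conductance $\asymp2^{n_1}\pi_n$. Treating direction 2 in the same way, we obtain
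$$\sum_{i,n}c_i(n)(\nabla_if(n))^2\lesssim\|u\|^2.\tag{3.2}$$

We also need a bound with the weights of the axis, which may be much larger:
$$\sum_m\pi_m^0\,(\nabla_2f(0,m))^2\lesssim\|u\|^2.\tag{3.3}$$
Let $g(m)$ be the average of $u$ over $\{0\}\times I_m$. The preceding argument gives $\sum_m\pi^0_m(g(m+1)-g(m))^2\lesssim\|u\|^2$. Moreover,
$$(f(0,m)-g(m))^2\lesssim2^{-m}\sum_{y\in I_m}\sum_{j=1}^K(D_1u(j,y))^2 .$$
For these $j$ and $y$, (1.2) gives
$$a_{1,(j,y)}=\frac{\pi(0,y)}{j!}\,d_{P,1}(j,y)\prod_{l=1}^jd_{P,1}(l,y)\gtrsim2^{-m\gamma(K+1)}\pi_m^0=2^{-m}\pi^0_m .$$
Thus $\sum_m\pi_m^0(f(0,m)-g(m))^2\lesssim\|u\|^2$, and (3.3) follows. This is the only use of the value of $\gamma$. The analogous bound holds at the other axis.

2°. *The prior $Q$.* Extend $f$ to $[0,\infty)^2$ by bilinear interpolation. Let $s(t)=\log_2(t\vee1)$, applied to vectors coordinatewise, and set $F(\lambda)=f(s(\lambda))$. Since $F$ has compact support, $Q=F^2P$ is finite.

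With $Z$ as in Lemma 2.2,
$$2^{|s(\lambda_i)-s(x_i)|}\lesssim(1+Z)^2,\qquad|s(\lambda_i)-s(x_i)|\lesssim(1+Z)^3/\sqrt{x_i+1}.$$
For the first bound, note that $\lambda_i\vee1<x_i/2$ forces $x_i\lesssim Z^2$. The second follows from the first and the mean value theorem.

Now $|F(\lambda)-F(x)|\le\sum_i|s(\lambda_i)-s(x_i)|\max_n|\nabla_if(n)|$, where $n$ ranges over $|n-s(x)|\le|s(\lambda)-s(x)|+2$ in the $l^1$ norm. So, for any fixed $A>0$,
$$(F(\lambda)-F(x))^2\lesssim(1+Z)^{6+4A}\,W(x),\qquad W(x)=\sum_{i,n}\frac{2^{-A|n-s(x)|}}{x_i+1}(\nabla_if(n))^2.\tag{3.4}$$
The sum of $\pi(x)/(x_i+1)$ over block $n'$ is $\asymp c_i(n')$, and $c_i(n')\le C^{|n-n'|}c_i(n)$. For $A$ large, (3.2) therefore yields
$$\sum_{x_1,x_2\ge K}\pi(x)W(x)\lesssim\|u\|^2.\tag{3.5}$$

3°. *The regret.* Let $\Delta_x$ be the contribution of $x$ to the first sum in (2.1). By (2.2) and Lemma 2.2, for any number $b$,
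$$\Delta_x=\pi(x)\sum_i\frac{\operatorname{Cov}(\lambda_i,F^2\mid x)^2}{(x_i+1)E(F^2\mid x)}\lesssim\int(1+Z)^2(F(\lambda)-b)^2p_\lambda(x)P(d\lambda).\tag{3.6}$$
The choice $b=F(x)$ gives $\Delta_x\lesssim\pi(x)W(x)$. By (3.5) this disposes of the sites with $x_1,x_2\ge K$. It also covers the finitely many sites with $x_1,x_2<K$, where $\pi(x)W(x)\lesssim\pi(K,K)W(K,K)$.

Now let $x=(j,y)$ with $j<K\le y$. Take $b=F(0,y)$ and split the integral in (3.6) at $\lambda_1=1$.

On $\{\lambda_1\le1\}$ we have $F(\lambda)=f(0,s(\lambda_2))$. By the one-dimensional version of (3.4), this part is
$$\lesssim\frac{\pi(0,y)}{y+1}\sum_m2^{-A|m-s(y)|}(\nabla_2f(0,m))^2 .$$
For $A$ large, its sum over $j$ and $y$ is $\lesssim\|u\|^2$ by (3.3).

On $\{\lambda_1>1\}$ we have $p_\lambda(j,y)\le K!\,p_\lambda(K,y)$, and $1+Z$ changes by a bounded factor when $j$ is replaced by $K$. Also $(F(K,y)-b)^2\lesssim W(K,y)$, by (3.4) with $\lambda=(0,y)$. So this part is $\lesssim\pi(K,y)W(K,y)$, and (3.5) applies.

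The other axis is symmetric. Hence $\Delta(Q)\lesssim\|u\|^2$.

4°. Recurrence provides finitely supported $u_n$ with $0\le u_n\le1$, $u_n(0)=1$ and $\|u_n\|\to0$. Then $u_n\to1$ pointwise, so $F_n\to1$ and $\pi^{Q_n}\to\pi$ pointwise. Apply Lemma 2.1(ii). □

## § 4. Three Priors with Recurrent Chains

The classes $\mathscr C(K,\gamma)$ increase with $\gamma$. It is therefore enough to work with
$$\gamma=\frac{1+4\beta}{K+1},\qquad0<\beta\le\frac1{9K+5},$$
so that $\gamma\ge9\beta$. For Theorem 1.1(ii) take $\beta$ small, and for Theorem 1.2 take $K\ge2$ large. We write sites as $(j,y)$ and call $j$ the *level*. Each prior will have the form $P_t(d\lambda_1)\,dt$, where $t=\lambda_2$.

*The Cross-Sections.* For $R\ge1$, let $H_R$ be the mixture of the measures $\theta^{-1}e^{-\lambda(1-\theta)/\theta}d\lambda$ over $\theta\sim\mathrm{Beta}(R,2)$. It has a positive density on $(0,\infty)$ and total mass $R+1$. Its Poisson marginal is
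$$h_R(j)=E\theta^j=\frac{R(R+1)}{(R+j)(R+j+1)}\ \ge\ \frac2{(j+1)(j+2)}.$$

Take parameters $v>0$, $0<\ell\le1$, $R\ge1$, $\sqrt\ell\le\sigma\le1$ and $0\le\eta\le1$. Let $V$ be an atom at $\ell$, $G$ an atom at $\sqrt\ell$, and $U$ a multiple of $H_R$. Their masses are fixed by requiring the Poisson marginals to be
$$V(j)=v\ell^j/j!,\qquad G(j)=v\ell^{(K+j)/2}/j!,\qquad U(j)=\sigma v\ell^Kh_R(j).$$
The cross-section is $V+U+\eta G$, and we call its marginal $m(j)$. Observe that $G(K)=V(K)$ and
$$
\begin{aligned}
U(j)+G(j)&\lesssim\ell^{(K-j)/2}\,V(j)&&(j\le K),\\
V(j)+G(j)&\lesssim\sigma^{-1}\sqrt\ell\,(j^2/j!)\,U(j)&&(j>K).
\end{aligned}\tag{4.1}
$$
Thus $m(j)\asymp V(j)$ for $j\le K$, and $m(j)\asymp U(j)$ for $j>K$.

The one-dimensional estimator $\bar d(j)=jm(j)/m(j-1)$ is a convex combination of $\ell$, $\sqrt\ell$ and $j(R+j-1)/(R+j+1)$. The last of these lies between $\max(1/3,j-2)$ and $j$. From (4.1) it follows that
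$$|\bar d(j)-j|\lesssim1,\qquad\bar d(j)\gtrsim\ell,\qquad\bar d(K+1)\asymp\sigma,\qquad\bar d(j)\gtrsim1\quad(j\ge K+2).\tag{4.2}$$
The one-dimensional conductances $\alpha(j)=\bar d(j)m(j)$ satisfy
$$\alpha(j)\asymp\begin{cases}v\ell^{j+1},&1\le j\le K,\\ \sigma^2v\ell^K,&j=K+1,\\ j\sigma v\ell^Kh_R(j),&j\ge K+2.\end{cases}\tag{4.3}$$
When $\ell$ is much smaller than $\sigma^2$, the edge between levels $K-1$ and $K$ is much weaker than its neighbors.

*Dependence on $t$.* Let $N_{k+1}=N_k^8$. In *stage* $k\ge1$ write $N=N_k$, and introduce knots $t_i=N^{1+i\beta/10}$ for $0\le i\le5$. Take $N_1>K+2$ so large that $t_{i+1}\ge4t_i$ and $k^4\le N^\beta$ in every stage. Consider the table

| | $t_0$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ |
|---|---|---|---|---|---|---|
| $v$ | $N^{3\beta}$ | $N^{3\beta}$ | $N^{3\beta}$ | $N^{-\beta}$ | $N^{3\beta}$ | $k^4$ |
| $\ell$ | $1$ | $N^{-\gamma}$ | $N^{-\gamma}$ | $N^{-\gamma}$ | $1$ | $1$ |
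| $R$ | $1$ | $1$ | $N$ | $N$ | $N$ | $1$ |
| $\sigma$ | $1$ | $k^{-2}$ | $k^{-2}$ | $k^{-2}$ | $1$ | $1$ |

We define three priors.

- $P$ uses the table, with $\eta\equiv0$.
- $P'$ uses the table, with $\eta=k^{-1/2}$ at all six knots of stage $k$.
- $P^*$ uses the columns $t_0,\dots,t_4$ in reverse order, has $v=N^{3\beta}$ and $\ell=R=1$ at $t_5$, and has $\sigma\equiv1$, $\eta\equiv0$.

Between consecutive knots, including those of successive stages, the logarithm of each nonzero parameter is linear in $\log t$. On $[0,N_1]$ the parameters are constant. The constraint $\sqrt\ell\le\sigma$ holds at the knots and hence everywhere. All three priors have full support, and $P\le P'$.

For $\ell=N^{-\gamma}$ we record
$$N\ell^{K+1}=N^{-4\beta},\qquad N\ell^K\ge N^{5\beta},\qquad\ell^K\le N^{-9\beta}.\tag{4.4}$$

The design is as follows. Under $P$, the levels $j\ge K$ conduct badly at $t_1$, and the levels $j<K$ conduct badly at $t_3$. A current flowing to infinity is thus driven *up* through the weak edges in each stage. Under $P^*$ it is driven *down* through them.

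**4.1. Lemma.** *For each of the three priors,*
$$\pi(j,y)\asymp m_y(j),\qquad a_{1,(j,y)}\asymp\alpha_y(j),\qquad a_{2,(j,y)}\asymp y\,m_y(j).\tag{4.5}$$
*Moreover $d_{P^*}\in\mathscr C(K,\gamma)$ and $d_P,d_{P'}\in\mathscr C(K+1,\gamma)$.*

*Proof.* Each nonzero parameter has logarithmic derivative $O(1/t)$, and so changes by a bounded factor on $[t,2t]$. Since $|\partial\log h_R(j)/\partial\log R|\le2$, the logarithmic derivative of $U_t(j)$ is $O(1/t)$. Those of $V_t(j)$ and $G_t(j)$ are $O((j+1)/t)$. By (4.1), uniformly in $j$,
$$|\partial_tm_t(j)|\lesssim\frac{m_t(j)}t,\qquad\frac{m_t(j)}{m_y(j)}\lesssim\Big(\frac{1+t}{1+y}\vee\frac{1+y}{1+t}\Big)^C.\tag{4.6}$$
Now $\pi(j,y)=\int p_t(y)m_t(j)\,dt$, where $p_t(y)=e^{-t}t^y/y!$ is a gamma density in $t$. The last expression in (4.6) has bounded mean under this density. This gives $\pi(j,y)\lesssim m_y(j)$, and Jensen's inequality gives the reverse bound. The rest of (4.5) follows.

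Write $d$ for the estimator. Its first component $d_1(j,y)$ is an average of $\bar d_t(j)$ over $t$, so $|d_1-j|\lesssim1$. For $y\ge1$, integration by parts and the identity $yp_t(y)/t=p_t(y-1)$ give
$$y\,|\pi(j,y)-\pi(j,y-1)|=\Big|\int yp_t(y)\,\partial_tm_t(j)\,dt\Big|\lesssim\pi(j,y-1).$$
That is, $|d_2-y|\lesssim1$. Finally, (4.5) shows that $d_2\asymp y$ and $d_1(j,y)\asymp\bar d_y(j)$. Since $\ell_y\ge(1+y)^{-\gamma}$, the bounds (1.2) follow from (4.2). □

Fix a nonincreasing Lipschitz function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In stage $k$ put $\chi_i(t)=\chi(t/t_i)$.

**4.2. Lemma.** *All three chains are recurrent.*

*Proof.* For $P$ and $P'$ set
$$u_k(j,y)=\begin{cases}\chi_3(y),&j<K,\\ \chi_1(y),&K\le j\le L,\\0,&j>L.\end{cases}\tag{4.7}$$
For $P^*$ interchange $\chi_1$ and $\chi_3$. By (4.3)–(4.5), the energy has four parts.

- Edges along the levels $j<K$ contribute $\lesssim N^{-\beta}$, the value of $v$ where the cutoff occurs.
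- Edges along the levels $j\ge K$ contribute $\lesssim\sum_{j\ge K}m(j)\lesssim v\ell^K\lesssim N^{-6\beta}$, because $R\asymp1$ where the cutoff occurs.
- Edges between levels $K-1$ and $K$, for $t_1\le y\le2t_3$, contribute $\lesssim t_3N^{3\beta}N^{-\gamma(K+1)}\le N^{-\beta/2}$.
- Edges between levels $L$ and $L+1$ contribute an amount tending to zero as $L\to\infty$, since $Lh_R(L)\to0$.

So $\|u_k\|^2\lesssim N_k^{-\beta/2}$ for suitable $L=L_k$. □

*Proof of Proposition* 1.3. Let $g=d-d_P$, and let $u=u_k$ be given by (4.7). Multiply the inequality $\hat{\mathcal R}_d-\hat{\mathcal R}_{d_P}\le0$ by $\pi u^2$ and sum by parts. This gives
$$S:=\sum_{i,x}\pi(x)u(x)^2\frac{g_i(x+e_i)^2}{x_i+1}\le2\sum_{i,x}\pi(x+e_i)g_i(x+e_i)\,[u(x+e_i)^2-u(x)^2].$$
Since $u$ is nonincreasing in each coordinate, the bracket is at most $2u(x)|D_iu(x+e_i)|$ in absolute value. By Cauchy–Schwarz, $S\le4S^{1/2}\|u\|$. Now $\|u_k\|\to0$, and hence $u_k\to1$ pointwise. So $g=0$. □

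## § 5. Lower Bounds for the Regret

In this section the prior is $P^*$ or $P$. Let $Q\ne0$ be finitely supported in $(0,\infty)^2$, and put $u=(\pi^Q/\pi)^{1/2}>0$ and $\Delta=\Delta(Q)$. By (4.5) and (4.6), $\pi(0,y)$ decays at most polynomially. Hence
$$u(0,y)\to0\quad\text{faster than every power of }y.\tag{5.1}$$

For a knot $t$ of stage $k$, let $u[j,t]$ be the average of $u(j,y)$ over $t\le y\le2t$. Let $u[*,t]$ be the further average over $N\le j\le2N$.

We compare these averages by means of flows, in the manner of Lyons (1983). Suppose a random simple path from $A$ to $B$ uses the edge $e$ with probability $\theta_e$. Then Cauchy–Schwarz and (2.1) give
$$|Eu(A)-Eu(B)|^2\le\Delta\sum_e\theta_e^2/a_e.$$
Apply this to straight paths and use (4.5). For $j<j'$ and $t<t'$ we obtain
$$|u[j,t]-u[j',t]|^2\lesssim\Delta\sum_{j<l\le j'}\frac1{t\,\alpha_t(l)},\tag{5.2}$$
$$|u[0,t]-u[0,t']|^2\lesssim\Delta\int_t^{2t'}\frac{ds}{s\,v_s},\tag{5.3}$$
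$$|u[*,t]-u[*,t']|^2\lesssim\Delta\int_t^{2t'}\frac{ds}{s\,N\sigma_sv_s\ell_s^K}.\tag{5.4}$$
In (5.2) we may take $j'=*$, the sum then running to $2N$. In (5.4) the knots belong to one stage, and $R=N$ between them.

Write $A\approx B$ if $|A-B|\lesssim N^{-\beta}\Delta^{1/2}$. Let $t^+$ be the knot at which $\ell=1$ and $R=N$. Thus $t^+=t_0$ for $P^*$ and $t^+=t_4$ for $P$.

**5.1. Lemma.** *In each stage, $u[K,t_2]\approx u[0,t^+]$, and $u[j,t_2]\approx u[0,t_2]$ for $j<K$.*

*Proof.* By (4.3) and (4.4), $t_2\alpha_{t_2}(l)\gtrsim l\,k^{-4}N^{8\beta}$ for all $l\le2N$ other than $K$. So (5.2) gives the second assertion, and also $u[K,t_2]\approx u[*,t_2]$.

At the three knots from $t_2$ to $t^+$, and therefore between them, $N\sigma v\ell^K\ge k^{-2}N^{4\beta}\ge N^{3\beta}$. So the integral in (5.4) is $\lesssim N^{-3\beta}\log N$, and $u[*,t_2]\approx u[*,t^+]$.

Finally, $\alpha_{t^+}(l)\asymp lN^{3\beta}$ for $l\le2N$, whence $u[*,t^+]\approx u[0,t^+]$. □

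It remains to cross the weak edges, where the energy alone gives no useful bound.

*Proof of Theorem* 1.1(ii). In view of Lemmas 4.1 and 4.2, we must show that $d_{P^*}$ is inadmissible. Let $z_k=u[0,t_0]$ in stage $k$. Since $v\gtrsim N^{3\beta}$ on $[t_2,2N_{k+1}]$, (5.3) and Lemma 5.1 give
$$z_k\approx u[K,t_2],\qquad z_{k+1}\approx u[K-1,t_2].\tag{5.5}$$

For $t_2\le y\le2t_2$ write $A=u(K,y)$, $B=u(K-1,y)$ and $\zeta=|A^2-B^2|/B$. The edge joining these two sites contributes exactly $a_{1,(K,y)}\zeta^2$ to $\Delta$, and $a_{1,(K,y)}\gtrsim N^{-\beta}/t_2$. Hence the average of $\zeta^2$ over $y$ is $\lesssim N^\beta\Delta$. Since $A\le B+(B\zeta)^{1/2}$, averaging and Cauchy–Schwarz yield
$$u[K,t_2]\le u[K-1,t_2]+C\,u[K-1,t_2]^{1/2}(N^\beta\Delta)^{1/4}.\tag{5.6}$$

Suppose $\Delta\le1$ and $z_{k+1}<N_{k+1}^{-\beta/8}=N^{-\beta}$. Then (5.5) and (5.6) give $z_k\lesssim N^{-\beta/4}$. So $z_k<N_k^{-\beta/8}$, provided $k\ge k_0$, where $k_0$ does not depend on $Q$. By (5.1), the inequality $z_k<N_k^{-\beta/8}$ holds for all large $k$. Downward induction shows that $z_{k_0}<1$.

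Both $z_{k_0}^2$ and $\Delta$ are homogeneous of degree one in $Q$. It follows that $\Delta(Q)\ge z_{k_0}^2$ for every $Q$. If $Q$ has mass at least one at $(1,1)$, then $z_{k_0}$ is bounded below by a positive constant. By Lemma 2.1(i), $d_{P^*}$ is inadmissible. □

**5.2. Proposition.** *If $K\ge2$, then $d_P$ is inadmissible.*

*Proof.* Let $t_2\le y\le2t_2$ and $j\le K$. For $t\in[t_1,t_3]$ we have
$$j!\,m_t(j)=v_tN^{-\gamma j}(1+O(k^{-2})).$$
Since $t_1\le y/4$ and $t_3\ge2y$, the other values of $t$ contribute only $O(e^{-cy})$ to $\pi(j,y)$. Hence
$$j!\,\pi(j,y)=N^{-\gamma j}\,(1+O(k^{-2}))\int_{t_1}^{t_3}p_t(y)v_t\,dt .$$
Thus $j!\,\pi(j,y)$ is almost a geometric sequence for $j\le K$.

On the other hand, $j!\,\pi^Q(j,y)$ is a moment sequence in $j$, and so is log-convex. It follows that
$$u(K,y)\,u(K-2,y)\ge(1-Ck^{-2})\,u(K-1,y)^2 .$$
Choose $k_0$ with $Ck_0^{-2}\le1/2$. Since $B^2/A\ge2B-A$ for $A>0$, we have for $k\ge k_0$
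$$u(K,y)\ge(1-Ck^{-2})\,[2u(K-1,y)-u(K-2,y)].\tag{5.7}$$

Now let $z_k=u[0,t_2]$ in stage $k$. Average (5.7) over $y$ and apply Lemma 5.1 to obtain
$$u[0,t_4]\ge(1-Ck^{-2})z_k-C'N^{-\beta}\Delta^{1/2}.$$
From the table, $v_t\ge k^4(t/t_5\vee t_5/t)^{3\beta}$ on $[t_4,N_{k+1}]$. From there to the knot $t_2$ of stage $k+1$, $v=N_{k+1}^{3\beta}$. So the integral in (5.3), taken from $t_4$ to that knot, is $\lesssim k^{-4}$. Consequently
$$z_{k+1}\ge(1-Ck^{-2})z_k-C''k^{-2}\Delta^{1/2}\qquad(k\ge k_0).$$
The product $\prod_{k\ge k_0}(1-Ck^{-2})$ is positive, while $z_k\to0$ by (5.1). Hence $\Delta^{1/2}\gtrsim z_{k_0}$, and we conclude from Lemma 2.1(i) as before. □

## § 6. The Admissible Companion

The added atom $\eta G$ leaves a margin of order $k^{-1/2}$ in the moment inequality just used. These margins are not summable. They allow the weight of $Q$ to be lowered a little in every stage, at negligible cost, until a cutoff at some $t_5$ becomes cheap. In this section the notation refers to $P'$, except in step 4° below.

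**6.1. Lemma.** *Let $Q=Q_t(d\lambda_1)\,dt$ be finite, where $Q_t$ has marginal $w_t(j)m_t(j)$. Suppose that $0\le w\le1$ and that $\sqrt{w_t(j)}$ is Lipschitz in $t$ for each $j$. Then*
$$\Delta(Q)\lesssim\int\sum_{j\ge1}\alpha_t(j)\frac{(w_t(j)-w_t(j-1))^2}{w_t(j-1)}\,dt+\int(1+t)\sum_{j\ge0}m_t(j)\big(\partial_t\sqrt{w_t(j)}\big)^2dt.\tag{6.1}$$

*Proof.* Fix $x=(j,y)$, let $T$ have the posterior distribution of $\lambda_2$, and put $F=\sqrt{w_T(j)}$. Then $\pi^Q(x)=\pi(x)EF^2$. The differences of estimators in (2.1), in directions 1 and 2, are respectively
$$\frac{E[\bar d_T(j+1)(w_T(j+1)-w_T(j))]+\operatorname{Cov}(\bar d_T(j+1),F^2)}{EF^2},\qquad\frac{\operatorname{Cov}(T,F^2)}{EF^2}.$$
Apply Cauchy–Schwarz to the first expectation and sum over $x$. Since $m_t(j)\bar d_t(j+1)^2/(j+1)=\alpha_t(j+1)$, this gives the first integral in (6.1).

By (2.2) and (4.2), the two covariances contribute
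$$\lesssim\pi(x)\,E\Big[\Big(1+\frac{(T-T')^2}{y+1}\Big)(F-F')^2\Big].$$
Bound $(F-F')^2$ by $|T-T'|$ times the integral of $(\partial_t\sqrt{w_t(j)})^2$ between $T$ and $T'$. If $t$ lies between $T$ and $T'$, one of them is at least $|t-y|$ away from $y$. By Lemma 2.2 the contribution is therefore
$$\lesssim m_y(j)\sqrt{y+1}\int e^{-c|t-y|/\sqrt{y+1}}\big(\partial_t\sqrt{w_t(j)}\big)^2dt .$$
By (4.6), $\sum_ym_y(j)\sqrt{y+1}\,e^{-c|t-y|/\sqrt{y+1}}\lesssim(1+t)m_t(j)$. This gives the second integral. □

*Proof of Theorem* 1.2. Take $K'=K+1$. After Lemmas 4.1 and 4.2 and Proposition 5.2, it remains to prove that $d_{P'}$ is admissible and that $\pi'/\pi\to1$.

1°. *The approximating priors.* Fix $n<n'$. Put $\omega_n=1$ and $\omega_{k+1}=\omega_k/(1+k^{-1/2})$ for $k\ge n$. For $t<N_n$ let $Q_t=P'_t$. For $N_k\le t<N_{k+1}$ with $k\ge n$, let
$$Q_t=\omega_{k+1}\big\{(1+k^{-1/2}\chi_1)P_t'+k^{-1/2}(\chi_3-\chi_1)(V_t-G_t)\big\}.$$
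The last term is supported in $t_1\le t\le2t_3$, where $\eta=k^{-1/2}$, so $0\le Q_t\le P'_t$. We have $Q_t=\omega_kP'_t$ before this interval and $Q_t=\omega_{k+1}P'_t$ after it. Finally, multiply $Q_t$ by the function $\chi_5^2$ of stage $n'$. The resulting measure $Q$ is finite.

The integrands in (6.1) vanish outside the intervals $[t_1,2t_3]$ of stages $n,\dots,n'$ and the interval $[t_5,2t_5]$ of stage $n'$.

2°. *The cost of stage $k$.* On $[t_1,2t_3]$ put $b=(V-G)/m$. Then
$$w_t(j)=\omega_{k+1}\{1+\eta\chi_1+\eta(\chi_3-\chi_1)b_t(j)\}\ \ge\ \omega_{k+1}\frac{V(j)+U(j)}{m(j)}\ \gtrsim\ \omega_{k+1}.$$
We have $b(K)=0$ and $1-b=(U+(1+\eta)G)/m$. So (4.1) gives
$$|1-b(j)|\lesssim\ell^{(K-j)/2}\quad(j\le K),\qquad|b(j)|\lesssim\sigma^{-1}\sqrt\ell\,j^2/j!\quad(j>K).$$
The logarithmic derivatives found in the proof of Lemma 4.1 show that $t|\partial_tb_t(j)|$ obeys the same two bounds, with an extra factor $j+1$.

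By (4.3), the first integrand in (6.1) is
$$\lesssim\sum_{j=1}^Kv\ell^{j+1}\ell^{K-j}+\sum_{j>K}j\sigma v\ell^K\cdot\sigma^{-2}\ell\,(j^3/j!)^2\ \lesssim\ \sigma^{-1}v\ell^{K+1}.$$
By (4.4), its integral over $[t_1,2t_3]$ is $\lesssim k^2N^{-\beta/2}$.

For the second integrand, write $w/\omega_{k+1}=1+\eta\chi_3-\eta(\chi_3-\chi_1)(1-b)$ when $j<K$. We find
$$\frac{t\,|\partial_tw_t(j)|}{\omega_{k+1}}\lesssim\begin{cases}1_{[t_3,2t_3]}(t)+\ell^{(K-j)/2},&j<K,\\1_{[t_1,2t_1]}(t)+j^3/j!,&j\ge K.\end{cases}$$
Hence the second integral over $[t_1,2t_3]$ is
$$\lesssim v_{t_3}+\sum_{j\ge K}m_{t_1}(j)+\int_{t_1}^{2t_3}v_t\ell_t^K\,\frac{dt}t\ \lesssim\ N^{-\beta}+N^{-6\beta}\log N .$$

3°. *The final cutoff.* On $[t_5,2t_5]$ in stage $n'$, the function $w=\omega_{n'+1}\chi_5^2$ does not depend on $j$, and $\sum_jm_t(j)\lesssim(n')^4$. Altogether,
$$\Delta(Q)\lesssim\sum_{k\ge n}k^2N_k^{-\beta/2}+\omega_{n'+1}(n')^4 .$$
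For fixed $n$ the last term tends to zero as $n'\to\infty$, because $\omega_{n'+1}\le\exp(-\frac12\sum_{k=n}^{n'}k^{-1/2})$. The first term tends to zero as $n\to\infty$. Every $Q$ agrees with $P'$ on $\{\lambda_2\le N_1\}$, so Lemma 2.1(ii) shows that $d_{P'}$ is admissible.

4°. *The marginal densities.* Let $\pi$ and $\pi'$ now be the marginals of $P$ and $P'$. By (4.1), $G(j)\lesssim\frac{(j+1)^2}{j!}(V(j)+U(j))$. Hence
$$0\le\frac{\pi'(j,y)}{\pi(j,y)}-1\lesssim\frac{(j+1)^2}{j!}\,E(\eta_{\lambda_2}\mid j,y),$$
where the expectation is under the posterior for $P$. The first factor tends to zero as $j\to\infty$. The second is at most one. Since $\eta_t\to0$, Lemma 2.2 shows that it tends to zero as $y\to\infty$, uniformly in $j$. □

*6.2. Remark.* The examples extend to $p>2$ means on multiplying each prior by $H_1$ in every further coordinate. The measure $H_1$ is finite, and its estimator $j^2/(j+2)$ lies within 2 of $j$.

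- Inadmissibility persists, since the first two components can be improved.
- Admissibility of $d_{P'}$ persists, by Remark 2.2 of *J* on adjoining a proper Bayes component.
- Recurrence follows from (4.7), cut off far out in the new coordinates.
- The ratio $\pi'/\pi$ remains bounded, and tends to one as $x_1+x_2\to\infty$.

So in no dimension $p\ge2$ can condition (b) in Theorem 1.3 of *J* be replaced by a lower bound $c|x|^{-\gamma}$ with a fixed $\gamma>0$. We have determined the critical exponent only for $p=2$.
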